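\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assm}{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{{\rm th}}

\begin{document}

\title{Degree Thresholds Are Asymptotically Optimal against Weakly Transmissible Infections on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In La's population game for interdependent security, both selfish agents and the social planner protect the nodes of highest degree. That planner sees nothing but degrees. We ask how much better a planner could do with full knowledge of the network and unlimited computing power. We consider large random networks with prescribed, bounded degrees, perfect protection, and a small probability $\beta$ of transmission along a link. Full knowledge lowers the fraction of nodes that must be protected to prevent cascades by at most $O(\sqrt{\beta})$, and this order is attained. The threshold policy is also optimal up to {\em relative} errors in the budget and in $\beta$ that vanish with $\beta$, both for preventing cascades and for minimizing their probability. We prove a similar result for the social cost of $K$-hop infections, provided that protection costs at least the expected loss from direct attacks. None of the error bounds depends on the degree distribution or on the maximum degree.
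\end{abstract}

\begin{IEEEkeywords}
Cascade, configuration model, interdependent security, optimal immunization, population game.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

When security is interdependent \cite{KH}, the benefit of protecting a node depends on its position in the network. Positions are hard to observe, and optimizing over them is hard even when they are known. A large part of the literature therefore describes each node by its degree alone.

La \cite{La} followed this approach in a population game in which infections travel several hops. He showed that Nash equilibria (NEs) and the social optimum share one form: a node is protected when its degree exceeds a threshold. He then used this structure to study the price of anarchy (POA) and the {\em cascade probability}, which is the chance that one infected node infects a large part of the network.

The planner in that model chooses only a protected fraction for each degree. This leaves open whether high-degree nodes are really the ones to protect. An {\em informed planner}, who sees every link, could spare hubs that have harmless neighbors and protect low-degree nodes that connect hubs. When every link transmits, such freedom is worth a great deal. On a random cubic graph it halves the number of nodes needed to stop cascades \cite{BWZ,JT}, and substantial gains have been reported on scale-free networks \cite{MM,BDSZ}.

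We show that this advantage vanishes with the transmission probability $\beta$, for all degree distributions at once. A small $\beta$ does not mean a mild threat, because the degrees may be arbitrarily large compared to $1/\beta$. For $\beta$ below an absolute constant, our findings are as follows.

\begin{enumerate}
\item To prevent cascades, the informed planner must protect the same fraction of nodes as the threshold policy, up to $O(\sqrt\beta)$. Some degree distributions allow a saving of $\sqrt\beta/10$, so the largest possible saving is $\Theta(\sqrt\beta)$.

\item The two fractions also agree up to relative errors of $O(\sqrt{\beta\log(1/\beta)})$ in the budget and in $\beta$. For power laws with exponent in $(2,3)$ and a high enough cutoff, this determines the optimal fraction as $\beta\to0$, including its constant.

\item For every budget, the informed planner cannot beat the cascade probability of the threshold policy, up to relative errors of $O(\beta^{1/6})$ in the budget, in $\beta$ and in the probability. In this sense, selfish agents who know only their own degrees protect the right nodes, although they may protect too few.

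\item If protection costs at least the expected loss from direct attacks, the optimal social cost of the population game with $K$-hop infections equals that of the informed planner, up to a relative error of $O(K\sqrt{\beta\log(1/\beta)})$.
\end{enumerate}

These results assume that protection is perfect and that the network is drawn from the configuration model, with its size tending to infinity before $\beta$ tends to zero. They do not cover clustering or degree correlations. We have not optimized the constants, and we do not claim that the exponent $1/6$ is sharp.

To our knowledge, degree targeting has not previously been proved asymptotically optimal among {\em all} immunization strategies for general degree distributions. The main obstacle is heavy tails. The budget is then tiny, and the planner has far more sets to choose from than concentration among the few hubs can control. We overcome this with a random covering argument and with large-deviation bounds whose rates grow like $1/\beta$.

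Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. The theorems are stated in Section~\ref{sec:results} and applied to power laws in Section~\ref{sec:example}. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related literature}\label{sec:related}

Targeting by degree was analyzed by Callaway et al.\ \cite{CNSW}, Cohen et al.\ \cite{CEAH}, and Pastor-Satorras and Vespignani \cite{PV}. Rigorous treatments of degree-based and local strategies on the configuration model appear in \cite{BJM,Janson,JLW}. These studies evaluate particular strategies. They do not bound what a strategy that depends on the whole graph can achieve.

Such bounds are known when every link transmits ($\beta=1$). Bau, Wormald and Zhou \cite{BWZ} and Haxell, Pikhurko and Thomason \cite{HPT} studied decycling and fragmentation of random regular graphs. Janson and Thomason \cite{JT} showed that breaking a sparse random graph into sublinear components costs essentially as much as breaking it into bounded ones. This is the closest rigorous work we know. Our planner faces a different problem, because it must act before learning which links transmit.

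In statistical physics, Morone and Makse \cite{MM} and Braunstein et al.\ \cite{BDSZ} proposed dismantling methods that improve on degree targeting. Altarelli et al.\ \cite{ABDWZ} treated probabilistic transmission by message passing. For arbitrary graphs with $\beta=1$, approximation algorithms are given in \cite{ACY,KRSS}. Our lower bounds apply to every method of choosing the protected set.

Akbarpour, Malladi and Saberi \cite{AMS} found that network information has limited value for {\em seeding} a diffusion. Christoph, Morawski and Wigderson \cite{CMW} recently related the percolation threshold of a finite graph to its spectral radius. Their supercritical statement gives components of the order of that radius, and it involves no optimization over protected sets.

Our proofs borrow several ideas. Splitting nodes into half-edges is from \cite{Janson}, and the exploration in Appendix~\ref{app:prob} is adapted from Janson and Luczak \cite{JL}. Lemma~\ref{lem:soft} combines the sparsity argument of \cite{JT} with the message equations of \cite{KNZ}. Lemma~\ref{lem:exc} plays the role of the irregular Moore bound \cite{AHL}. Talagrand's inequality for permutations was used for fragmentation in \cite{HPT,JT}. The local rule in Appendix~\ref{app:tight} is in the spirit of Shearer \cite{Shearer}, and corrections of the same order arise for extremal cuts \cite{DMS}.

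\section{Model and problem formulation}\label{sec:model}

Fix a degree distribution $(f_d;\,1\le d\le D_{\max})$ with mean $\mu$, and let $w_d=df_d/\mu$. The node set $V$ has $n$ nodes, of which $n_d$ have degree $d$. We assume that $n_d/n\to f_d$, that $n_d=0$ if $f_d=0$, and that the degree sum is even. The network $G$ is the {\em configuration model}: node $v$ has $d_v$ half-edges, and all half-edges are paired uniformly at random.

An event holds {\em with high probability} (whp) if its probability tends to one as $n\to\infty$ with all other parameters fixed. Such statements carry over to the uniform simple graph with the same degrees, since $G$ is simple with probability bounded away from zero \cite{Hofstad}.

\begin{assm}\label{assm}
A protected node cannot be infected by an attack. Each edge is {\em open}, i.e., transmits, independently with probability $\beta$.
\end{assm}

In the notation of \cite{La}, this means $p^i_P=0$, $L_P=0$ and $\beta=\beta_{IA}\,p^i_U$.

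\subsection{Population game and threshold policies}

The {\em threshold policy} with budget $q\in[0,1]$ protects the fraction $q$ of nodes with the highest degrees, breaking ties without looking at $G$. Let $u_d(q)$ be the fraction of degree-$d$ nodes that it leaves unprotected, with $u_d(q)=0$ for $q\ge1$. Define
\[
\sigma(q)=\sum_d w_du_d(q),\qquad \rho(q)=\sum_d w_du_d(q)(d-1).
\]
The cascade probability of this policy \cite[Sec.~III-C]{La} is
\[
P_\thr(q,\beta)=\sum_d f_d\big(1-(1-\beta x)^d\big),
\]
where $x$ is the largest solution in $[0,1]$ of
\begin{equation}\label{eq:x}
x=\sum_d w_du_d(q)\big(1-(1-\beta x)^{d-1}\big).
\end{equation}
It is nonincreasing in $q$ and nondecreasing in $\beta$. For $\beta<1$, it vanishes exactly when $q$ is at least
\[
q_\thr(\beta)=\min\{q\ge0:\ \beta\rho(q)\le1\}.
\]

Costs arise from infections that travel at most $K$ hops. We take as our unit the expected loss of an unprotected node from direct attacks, and write $c$ for the cost of protection. An unprotected node of degree $d$ then pays $1+d\,e(q)$, where
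\[
e(q)=\beta\sigma(q)\sum_{k=1}^K(\beta\rho(q))^{k-1}.
\]
Put $W(q)=\mu\sigma(q)e(q)$. By \cite[Thm.~4]{La}, the optimal social cost of the population game is
\[
SC_\thr=\min_{0\le q\le1}\ \{1+(c-1)q+W(q)\}.
\]
Insurance only transfers losses and does not enter this cost.

\subsection{The informed planner}

The informed planner observes $G$, but not which edges are open, and chooses the set $U\subseteq V$ of unprotected nodes. We write $G[U]$ for the induced subgraph.

As in \cite{La}, a uniformly chosen node $v$ is then infected, whether or not it is protected. Its {\em infected cluster} is its component in the open subgraph of $G[U\cup\{v\}]$. Fix any sequence $a_n\to\infty$ with $a_n=o(n)$. A {\em cascade} occurs if the infected cluster has at least $a_n$ nodes. Let $P_n(U,\beta)$ be the probability of a cascade given $G$, and let
\[
P_n^\star(q,\beta)=\min\{P_n(U,\beta):\ |V\setminus U|\le qn\}.
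\]
The {\em critical budget} $q^\star(\beta)$ is the infimum of the $q>0$ for which $P^\star_n(q,\beta)\to0$ in probability along some subsequence. Allowing subsequences only strengthens our lower bounds.

Let $\pi_k(U)$ be the number of directed paths of length $k$ in $G[U]$. The social cost of $U$ is
\begin{gather*}
SC_n(U)=1+(c-1)\frac{|V\setminus U|}{n}+W_n(U),\\
W_n(U)=\frac1n\sum_{k=1}^K\beta^k\pi_k(U),
\end{gather*}
and $SC^\star_n=\min_U SC_n(U)$.

The informed planner may use a threshold policy. By the branching approximation recalled in Appendix~\ref{app:tools}, for every $\eta>0$ we therefore have whp
\begin{equation}\label{eq:easy}
P_n^\star(q,\beta)\le P_\thr(q,\beta)+\eta,\qquad SC_n^\star\le SC_\thr+\eta.
\end{equation}
In particular, $q^\star(\beta)\le q_\thr(\beta)$. Our questions concern the reverse inequalities.

\begin{itemize}
\item[Q1] How much smaller than $q_\thr$ can $q^\star$ be?
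\item[Q2] When the budget is too small to prevent cascades, how far can information reduce their probability?
\item[Q3] Is $SC_\thr$ the right benchmark for the POA?
\end{itemize}

\section{Main analytical results}\label{sec:results}

Assumption~\ref{assm} is in force throughout. There are absolute constants $\beta_0>0$ and $C<\infty$ such that the following four theorems hold for all $0<\beta\le\beta_0$. We write
\[
\eps_\beta=C\sqrt{\beta\log(1/\beta)}.
\]

\subsection{Preventing cascades}

\begin{theorem}\label{thm:crit}
For every degree distribution,
\begin{enumerate}
\item[a.] $q^\star(\beta)\ge q_\thr(\beta)-C\sqrt\beta$; and
\item[b.] $q^\star(\beta)\ge(1-6\eps_\beta)\,q_\thr\big((1-6\eps_\beta)\beta\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:crit}.
\end{proof}

Part a bounds the saving as a share of the whole network. Part b remains informative however small the budget is, which is what heavy tails require. The next theorem shows that the order in part a is exact.

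\begin{theorem}\label{thm:tight}
For each $\beta\le\beta_0$, there is a degree distribution for which $q^\star(\beta)\le q_\thr(\beta)-\sqrt\beta/10$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\subsection{Cascade probability and Nash equilibria}

\begin{theorem}\label{thm:prob}
Let $\delta=9\beta^{1/6}$. For every degree distribution and every $q\in(0,1)$, whp
\[
P^\star_n(q,\beta)\ge(1-\delta)\,P_\thr\big((1+\delta)q,\,(1-\delta)\beta\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:prob}.
\end{proof}

The intuition is that $G$ splits into about $1/\beta$ disjoint graphs, each of which could be the set of open edges. The planner could tailor $U$ to any one of them, but not to a sizable share of them at once.

Theorem~\ref{thm:prob} has two consequences for strategic agents. First, under the assumptions of \cite{La}, every NE of the population game is a threshold policy \cite[Thm.~1]{La}. Suppose that an NE at transmission probability $(1-\delta)\beta$ protects a fraction $q^{NE}>0$ and has cascade probability $P^{NE}$. Then whp
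\[
P^\star_n\big(q^{NE}/(1+\delta),\beta\big)\ge(1-\delta)P^{NE}.
\]
Up to these margins, no reallocation of the equilibrium investment can lower the cascade probability.

Second, a single price implements any threshold policy. Consider the game without insurance, fix $q\in(0,1)$, and let $D$ be the largest degree left unprotected. If protection is sold at the price $1+D\,e(q)$, nodes of degree above $D$ prefer to buy it, nodes of degree below $D$ do not, and nodes of degree $D$ are indifferent. The threshold policy is thus an NE. Up to the same margins, a uniform subsidy or tax matches every intervention that selects nodes using the network.

\subsection{Social optimum and price of anarchy}

\begin{theorem}\label{thm:cost}
For every degree distribution, every $K\ge1$ and every $c\ge1$, whp
\[
SC_n^\star\ge(1-5K\eps_\beta)\,SC_\thr .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
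\end{proof}

The condition $c\ge1$ is the one used for the POA bound in \cite[Thm.~7]{La}. When $5K\eps_\beta<1$, measuring the NEs of the population game against the informed planner raises the POA by a factor of at most $(1-5K\eps_\beta)^{-1}$.

\section{Example: power law degree distributions}\label{sec:example}

Let $f_d\propto d^{-\alpha}$ for $1\le d\le D_{\max}$, where $\alpha\in(2,3)$. Let $\beta\to0$ with $D_{\max}\beta^{1/(3-\alpha)}\to\infty$, and write $\zeta$ for the Riemann zeta function.

Protecting all degrees above $D$, where $1\ll D\ll D_{\max}$, gives
\[
\rho\sim\frac{D^{3-\alpha}}{(3-\alpha)\zeta(\alpha-1)},\qquad
q\sim\frac{D^{1-\alpha}}{(\alpha-1)\zeta(\alpha)}.
\]
Solving $\beta\rho=1$ yields $q_\thr(\beta)$, whose asymptotics do not change when $\beta$ is multiplied by $1-o(1)$. Theorem~\ref{thm:crit}-b and (\ref{eq:easy}) therefore give
\[
q^\star(\beta)\sim\frac{1}{(\alpha-1)\zeta(\alpha)}
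\left(\frac{\beta}{(3-\alpha)\zeta(\alpha-1)}\right)^{\frac{\alpha-1}{3-\alpha}}.
\]
No immunization strategy can improve on degree targeting here, even by a constant factor.

\section{Conclusions}\label{sec:concl}

On random networks with perfect protection and a small transmission probability, degrees carry almost all the information that a planner can use. This holds uniformly over degree distributions for the critical budget, the cascade probability and, when $c\ge1$, the social cost. For the critical budget, the remaining information is worth $\Theta(\sqrt\beta)$ in the most favorable case. The best exponent in Theorem~\ref{thm:prob} and the case of imperfect protection remain open.

\appendices

\section{Common tools}\label{app:tools}

We write $c_1,c_2,\dots$ for positive absolute constants. We take $C$ large and then $\beta_0$ small. Terms $o(\cdot)$ refer to $n\to\infty$ and may depend on all fixed parameters.

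\subsection{Blocks and profiles}

Let $U=U_n$ be a {\em deterministic} set of nodes and $D$ a positive integer. The first $d_v\wedge D=\min(d_v,D)$ half-edges of $v\in U$ form its {\em block}. All other half-edges of $G$ are {\em inert}. An edge between two blocks is an edge of $G[U]$.

We say that $U_n$ has {\em profile} $(\omega_d)$ at level $D$ if the fraction of half-edges that lie in blocks of size $d$ tends to $\omega_d$, for each $d$. Every sequence of sets has a subsequence with a profile, and all statements about profiles apply along subsequences. We put
\[
\sigma=\sum_d\omega_d,\quad \rho=\sum_d\omega_d(d-1),\quad \kappa=\mu\omega_D/D.
\]
Thus $U_n$ has $(\kappa+o(1))n$ nodes of degree at least $D$.

We use the standard local law of large numbers (LLN) for the configuration model \cite[Ch.~4]{Hofstad}. The average of a bounded function of fixed-radius neighborhoods converges in probability to its mean on a branching tree. On that tree, the partner of each half-edge is an independent sample from the limiting distribution of half-edges, with any deterministic marks that they carry.

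\subsection{Reduction to deterministic sets}

Fix $\eps\in(0,1/4]$ and $q>0$ with $q'=(1+\eps)q<1$. Let $V_0$ consist of $\lfloor u_d(q')n_d\rfloor$ nodes of each degree $d$, and let $V_1=V\setminus V_0$. Let $D$ be the largest $d$ with $u_d(q')f_d>0$. Degrees are at most $D$ in $V_0$ and at least $D$ in $V_1$.

Call $U$ {\em admissible} if $|U\cap V_1|\ge\eps qn/2$ and
\begin{equation}\label{eq:adm}
\sum_{v\in U}\phi(d_v\wedge D)\ge(1-2\eps)\sum_{v\in V_0}\phi(d_v)
\end{equation}
for every nondecreasing $\phi\ge0$.

\begin{lemma}\label{lem:cover}
Let $\cB_n(U)$, $U\subseteq V$, be events determined by $G$, with $\cB_n(U)\subseteq\cB_n(U')$ whenever $U'\subseteq U$. Suppose that
\begin{equation}\label{eq:rate}
\limsup_n\tfrac1n\log\bP[\cB_n(U_n)]\le-5\kappa\log(1/\eps)
\end{equation}
for every deterministic sequence of admissible sets with a profile at level $D$. Then whp $\cB_n(U)$ fails for all $U$ with $|V\setminus U|\le qn$.
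\end{lemma}

\begin{proof}
For large $n$, every admissible $U$ satisfies
\begin{equation}\label{eq:unif}
\bP[\cB_n(U)]\le\eps^{4|U\cap V_1|}.
\end{equation}
Otherwise a subsequence of counterexamples with a profile would violate (\ref{eq:rate}), because $\kappa\ge\limsup|U_n\cap V_1|/n>0$.

Consider a protected set $S$ with $|S|\le qn$, and put $X=V_1\setminus S$ and $k=|X|$. Since $|V_1|=q'n+o(n)$, for large $n$ we have
\begin{equation}\label{eq:k}
k\ge|S\cap V_0|+\eps qn/2,\qquad k\ge\eps|V_1|/3 .
\end{equation}
Let $T$ contain each node of $V_0$ independently with probability $\eps$, independently of $G$. Put $U_T=X\cup(V_0\setminus T)$. By (\ref{eq:k}), $T$ contains $S\cap V_0$ with probability at least $\eps^k$, and in that case $U_T\subseteq V\setminus S$.

Each nonempty degree class of $V_0$ has linear size. Hence, given $T\supseteq S\cap V_0$, with probability at least $1/2$ the set $T\setminus S$ contains at most a fraction $2\eps$ of every class. The set $U_T$ is then admissible. Indeed, $X$ contributes $k\phi(D)$ to the left side of (\ref{eq:adm}), while removing $S\cap V_0$ costs at most $k\phi(D)$.

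Now fix $X$, and let $E_X$ be the event that $\cB_n(V\setminus S)$ holds for some $S$ with $|S|\le qn$ and $V_1\setminus S=X$. For each $G\in E_X$, we have shown that with probability at least $\eps^k/2$ over $T$, the set $U_T$ is admissible and $\cB_n(U_T)$ holds. Averaging over $G$ and using (\ref{eq:unif}) gives $\bP[E_X]\le2\eps^{3k}$.

By (\ref{eq:k}), there are at most $(e|V_1|/k)^k\le(3e/\eps)^k$ relevant sets $X$ of size $k$. The total probability is at most $\sum_{k\ge\eps qn/2}2(3e\eps^2)^k$, which tends to zero.
\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:tal}
Let $\cA$ and $\cB$ be sets of pairings, and let $t,v>0$. Suppose that each $G\in\cA$ has edge weights $\alpha_e\ge0$ with $\sum_e\alpha_e^2\le v$ and $\sum_{e\in G\setminus G'}\alpha_e\ge t$ for all $G'\in\cB$. Then
\[
\bP[\cA]\,\bP[\cB]\le\exp\big(-t^2/(32v)\big).
\]
\end{lemma}

\begin{proof}
For a permutation $\tau$ and a set $B$ of permutations, let
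\[
d_T(\tau,B)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\tau'\in B}\sum_{j:\tau(j)\ne\tau'(j)}\alpha_j .
\]
Talagrand's inequality \cite[Thm.~5.1]{Tal} states that $\E\exp(d_T(\tau,B)^2/16)\le1/\bP[B]$ for uniform $\tau$. Generate $G$ by pairing $\tau(2j-1)$ with $\tau(2j)$, and let $B$ be the preimage of $\cB$. Giving both positions of an edge $e$ the weight $\alpha_e$ shows that $d_T\ge t/\sqrt{2v}$ on the preimage of $\cA$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

For directed edges, write $e'\to e$ if $e'$ ends where $e$ starts and is not the reversal of $e$. Call a graph {\em $b$-subcritical} if there are numbers $M_e>0$ with
\begin{equation}\label{eq:super}
M_e\ge b\sum_{e'\to e}M_{e'}\quad\text{for all directed edges }e.
\end{equation}
Subgraphs inherit this property. We first show that a successful planner makes $G[U]$ almost $b$-subcritical. We then show that this is exponentially unlikely for a fixed $U$.

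\begin{lemma}\label{lem:soft}
Let $0<b<\beta$ and $p_n\to0$. There is a sequence $\eta_n\to0$ such that the following holds whp. For every $U$ with $P_n(U,\beta)\le p_n$, deleting at most $\eta_nn$ edges makes $G[U]$ $b$-subcritical.
\end{lemma}

\begin{proof}
We use two properties of $G$. First, for each fixed $r$, whp all but $o(n)$ nodes have an acyclic $r$-neighborhood. Second, for each $\eta>0$, whp every set of $j\le a_n$ nodes spans at most $(1+\eta)j$ edges. To see the latter, choose the set and one half-edge from each of $\lceil(1+\eta)j\rceil$ internal edges. The failure probability is at most
\[
\sum_{j\le a_n}\Big[\frac{en}{j}\,2^{D_{\max}}\Big(\frac{2D_{\max}j}{n}\Big)^{1+\eta}\Big]^j\to0 .
\]
We may let $r\to\infty$ and $\eta\to0$ slowly. Fix $G$ with these properties. The estimates below are uniform in $U$.

Let $H$ be the open subgraph of $G[U]$. In expectation, at most $p_nn$ nodes lie in components of $H$ of size at least $a_n$. Any smaller component, say with $j$ nodes, becomes a tree after at most $\eta j+1$ edge deletions. Only $o(n)$ components contain a cycle, by the first property. So $H$ becomes a forest $F$ after deleting $o(n)$ edges in expectation.

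Define $\xi\in(0,1)$ by $b=(1-\xi)^2\beta$. Keep each edge of $H$ independently with probability $1-\xi$. The result $H'$ is percolation on $G[U]$ with parameter $\beta'=(1-\xi)\beta$. Root each tree of $F$. A node in a component of $F\cap H'$ of size at least $r$ either keeps its first $\ell$ edges towards the root, or lies within distance $\ell$ of the top node of such a component. There are at most $n/r$ such top nodes. Also, at most $2r|H\setminus F|$ nodes lie in a component of size less than $r$ in $F\cap H'$ but at least $r$ in $H'$. The expected fraction of nodes in components of $H'$ of size at least $r$ is therefore at most
\begin{equation}\label{eq:small}
(1-\xi)^\ell+(D_{\max}+1)^\ell/r+o(1).
\end{equation}

For $h\in(0,1)$, let $(M_e)$ be the least nonnegative solution on $G[U]$ of
\[
M_e=1-(1-h)\prod_{e'\to e}(1-\beta'M_{e'}).
\]
To interpret it, percolate the tree of non-backtracking walks leading into $e$ with parameter $\beta'$, and mark its nodes independently with probability $h$. Then $M_e$ is the probability that the cluster of the root contains a mark. If the tail of $e$ has an acyclic $r$-neighborhood, $M_e$ is at most $hr$ plus the probability that the tail lies in a component of $H'$ of size at least $r$.

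Choose $\ell$, then $r$, then $h$. By (\ref{eq:small}), $n^{-1}\sum_eM_e$ can be made arbitrarily small. So deleting every edge with $M_e>\xi$ in either direction removes at most an arbitrarily small multiple of $n$ edges. The recursion gives $M_e\ge h>0$ and $M_e\ge(1-M_e)\beta'\sum_{e'\to e}M_{e'}$. Hence the remaining edges satisfy (\ref{eq:super}). A diagonal argument yields $\eta_n$.
\end{proof}

Suppose that some nodes are designated {\em terminals}, with weights $g_z\ge0$. An {\em excursion} is a directed path $P$ from a terminal $z'$ to a different terminal $z$, with no terminal in its interior. Its {\em weight} is $b^{|P|}g_zg_{z'}$. We write $e(P)$ for its last edge and $\bar P$ for its reversal.

\begin{lemma}\label{lem:exc}
In a $b$-subcritical graph, consider a family of excursions closed under reversal. Let $\Gamma=\sum_zg_z^2$ and $J=\sum_es_e^2$, where $s_e$ is the sum of $b^{|P|}g_{z'}$ over the members with $e(P)=e$. Then the total weight of the family is at most $\frac54\Gamma+4\sqrt{\Gamma J}$.
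\end{lemma}

\begin{proof}
For a terminal $z$, let $F_z$ be the sum of $bM_e$ over the edges $e$ entering $z$. For such an edge, put $o_e=F_z-bM_e$. Iterate (\ref{eq:super}) backwards from $e$, stopping at edges that start at a terminal, and apply it once more to those edges. This gives
\begin{equation}\label{eq:iter}
bM_e\ge\sum_{P:\,e(P)=e}b^{|P|}o_{e(\bar P)} .
\end{equation}
Call $e$ {\em light} if $bM_e\le F_z/5$, so that $o_e\ge4F_z/5>0$. Consider the members $P$ for which both $e(P)$ and $e(\bar P)$ are light. By the AM--GM inequality, reversal symmetry and (\ref{eq:iter}), their total weight is at most
\[
\sum_Pb^{|P|}g_z^2\,\frac{o_{e(\bar P)}}{o_{e(P)}}
\le\sum_{e\ {\rm light}}g_z^2\,\frac{bM_e}{o_e}\le\frac54\Gamma .
\]
At most four edges entering each terminal are not light. By the Cauchy--Schwarz inequality, the other members have total weight at most $2\sum_{e\ {\rm not\ light}}g_zs_e\le2\sqrt{4\Gamma}\sqrt J$.
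\end{proof}

\begin{lemma}\label{lem:ld}
Let $b\le\beta_0$, $\eps\in(0,1/4]$ and $\eta_n\to0$. Let $U_n$ have a profile at level $D$ with $b\rho\ge1+\eps$. Let $\cB_n(U)$ be the event that deleting at most $\eta_nn$ edges makes $G[U]$ $b$-subcritical. Then
\[
\limsup_n\frac1n\log\bP[\cB_n(U_n)]\le-\frac{c_1\eps^2}{b}\max\Big\{\kappa,\frac{\mu}{bD^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Lower $D$ to the smallest level at which $\lambda=b\rho$ is still at least $1+\eps$. This does not decrease either term in the maximum. We have $D>1/b$, and raising the level from $D-1$ to $D$ multiplies $\rho$ by at most $D/(D-2)$. Hence $\lambda\le2$. Put $N=\mu n/(bD^2)$. Since $b\kappa D(D-1)/\mu\le\lambda$, we have $\kappa n\le4N$. It thus suffices to prove a bound of the form $\exp(-c_2\eps^2N/b+o(n))$.

{\em Step 1: Terminals and relays.} Define
\[
g_d=\frac{d-1}{D},\quad \nu=bD\sum_d\omega_dg_d^2,\quad\theta=\min(\nu,\eps).
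\]
Then $0<\nu\le\lambda\le2$, so $\theta/\nu\ge\eps/2$. Put
\[
t_d=\frac\theta\nu\, g_d\omega_d,\qquad r_d=\frac{1-\theta/2}{\lambda-\theta}\,(\omega_d-t_d).
\]
These numbers are nonnegative, and $t_d+r_d\le\omega_d$ because $\lambda-\theta\ge1$. They satisfy
\begin{equation}\label{eq:masses}
\sum_dt_dg_d=\frac{\theta}{bD},\qquad b\sum_dr_d(d-1)=1-\frac\theta2,
\end{equation}
and $\sum_dt_d\le2\theta/(\nu bD)$.

Before drawing $G$, designate blocks of size $d$ as terminals or {\em relays} so that they hold limiting fractions $t_d$ and $r_d$ of all half-edges. A terminal with block size $d$ has weight $g_d$. Let $\mathcal P$ be the family of excursions of length at most $\ell$ that use only edges between blocks and have only relays in their interior.

{\em Step 2: Typical values.} Follow a half-edge on the branching tree, and define a random variable $Y$ as follows. If the half-edge leads to a terminal block of size $d$, then $Y=g_d$. If it leads to a relay block of size $d$, then $Y$ is $b$ times a sum of $d-1$ independent copies of $Y$. Otherwise $Y=0$. Stop this recursion at depth $\ell$.

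By (\ref{eq:masses}), $\E Y$ increases to $2/(bD)$ as $\ell\to\infty$. In particular, $b(d-1)\E Y\le2g_d$. If $m$ bounds the second moment at one depth, then at the next depth it is at most
\[
4\sum_d\omega_dg_d^2+b^2m\sum_dr_d(d-1)\le\frac{4\nu}{bD}+bm .
\]
By induction, $\E Y^2\le8\nu/(bD)$.

Let $\alpha_e$ be the total weight of the members of $\mathcal P$ that use the undirected edge $e$. On the tree, $s_e=bY$ for a half-edge in a terminal block, and $\alpha_e\le2bYY'$ with $Y'$ an independent copy of $Y$. Fix a large $\ell$. By the LLN, whp the following hold up to errors $o(n)$:
\begin{align*}
\text{weight of }\mathcal P&=\mu n\,b\,\E Y\sum_dt_dg_d\ \ge\ 1.9\,\theta N,\\
\Gamma&=\mu n\sum_dt_dg_d^2/d\ \le\ \theta N,\\
J&=\mu n\,b^2\,\E Y^2\sum_dt_d\ \le\ 16\,b\,\theta N,\\
\sum_e\alpha_e^2&\le2\mu n\,b^2(\E Y^2)^2\ \le\ 128\,b\nu^2N .
\end{align*}
Let $\cA$ be this event.

{\em Step 3: Concentration.} Let $G\in\cA$ and $G'\in\cB_n(U_n)$. Remove from $\mathcal P$ every member that uses an edge of $G\setminus G'$, or one of the $\eta_nn$ edges deleted from $G'[U_n]$. The second kind has total weight $o(n)$, since $\alpha_e$ is bounded.

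The remaining family is closed under reversal and lies in a $b$-subcritical graph, and its $J$ is no larger than before. By Lemma~\ref{lem:exc}, its weight is at most $(\frac54+16\sqrt b)\theta N+o(n)$. We may assume that $16\sqrt b\le0.1$. Hence $\sum_{e\in G\setminus G'}\alpha_e\ge\theta N/2$ for large $n$. Lemma~\ref{lem:tal}, with $t=\theta N/2$ and $v=129\,b\nu^2N$, gives the required bound because $\theta/\nu\ge\eps/2$.
\end{proof}

We now prove the theorem, using the events $\cB_n(U)$ of Lemma~\ref{lem:ld}. Suppose that, for some $b<\beta$ and every $\eta_n\to0$, whp $\cB_n(U)$ fails for all $U$ with $|V\setminus U|\le qn$. By Lemma~\ref{lem:soft}, whp $P^\star_n(q,\beta)>p_n$ for any given $p_n\to0$. So $P_n^\star(q,\beta)$ cannot tend to zero along a subsequence, and $q^\star(\beta)\ge q$. It remains to verify this supposition.

{\em Part a.} Put $\Delta=C\sqrt\beta\le1$ and $q=q_\thr(\beta)-\Delta$. We may assume that $q>0$, so that $\beta\rho(q_\thr)=1$. Let $D$ be the largest degree left unprotected at budget $q_\thr$. Then
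\[
\Lambda:=\beta D(D-1)/\mu\ \ge\ \beta\rho(q_\thr)=1 .
\]
Let $|V\setminus U_n|\le qn$, and compare $U_n$ with the set left unprotected at budget $q_\thr$. The set $U_n$ has at least $\Delta n-o(n)$ more nodes, and each of its nodes outside that set has degree at least $D$. So every profile of $U_n$ at level $D$ has $\kappa\ge\Delta$ and $\beta\rho\ge1+\Delta\Lambda$.

Take $b=(1-\Delta/4)\beta$ and $\eps=\min(1/4,\Delta\Lambda/2)$. Then $b\rho\ge1+\eps$. Since $\mu/(bD^2)\ge1/(2\Lambda)$, either value of $\eps$ gives
\[
\eps^2\max\{\kappa,\mu/(bD^2)\}\ge\Delta^2/16 .
\]
The rate in Lemma~\ref{lem:ld} is thus at least $c_1C^2/16\ge1$. By the subsequence argument used for (\ref{eq:unif}), $\bP[\cB_n(U)]\le e^{-0.9n}$ for all such $U$ and large $n$. A union bound over at most $2^n$ sets finishes this part.

{\em Part b.} Put $\eps=\eps_\beta$ and $b=(1-2\eps)\beta$, and let $0<q<(1-6\eps)q_\thr((1-6\eps)\beta)$. Then $q'=(1+\eps)q$ satisfies $(1-6\eps)\beta\rho(q')>1$. By (\ref{eq:adm}) with $\phi(d)=d(d-1)$, every profile of admissible sets has
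\[
b\rho\ge(1-2\eps)^2/(1-6\eps)\ge1+\eps .
\]
The rate in Lemma~\ref{lem:ld} is at least $c_1C^2\kappa\log(1/\beta)\ge5\kappa\log(1/\eps)$. Lemma~\ref{lem:cover} finishes the proof.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $d$ be the largest odd integer with $3d/4-\sqrt d/8\le1/\beta$, and let all degrees equal $d$. As $d\to\infty$,
\[
q_\thr(\beta)=1-\frac1{\beta(d-1)}=\frac14+\frac1{8\sqrt d}+O(1/d).
\]
Since $\beta\sim4/(3d)$ and $\sqrt3/16>1/10$, it suffices to show that $q^\star(\beta)\le1/4$ for large $d$.

Mark each node independently with probability $1/2$. Let $U$ contain the marked nodes and all nodes with fewer than $d/2$ marked neighbors. By the LLN, $|U|/n\to3/4$. Put
\[
\gamma=\tfrac12\,\bP\big[{\rm Bin}(d-1,\tfrac12)=\tfrac{d-1}2\big]\sim(2\pi d)^{-1/2}.
\]
Conditioning on the marks at the two ends of an edge shows that the fraction of edges inside $U$ tends to
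\[
\tfrac14+\tfrac12(\tfrac12-\gamma)+\tfrac14(\tfrac12+\gamma)^2=\tfrac9{16}-\tfrac\gamma4+\tfrac{\gamma^2}4 .
\]
So whp $G[U]$ has average degree $\bar d=3d/4-d\gamma/3+O(1)$.

By Friedman's theorem \cite{Friedman,Bordenave}, whp the adjacency matrix of $G$ is $(d/n){\bf 1}{\bf 1}^{T}$ plus a matrix of norm at most $3\sqrt d$. Let $A$ be the adjacency matrix of $G[U]$. Split vectors on $U$ into a constant part and a part orthogonal to the constants. This shows that the largest eigenvalue $\lambda_1$ of $A$ is at most that of
\[
\begin{pmatrix}\bar d&3\sqrt d\\3\sqrt d&3\sqrt d\end{pmatrix},
\]
which is $\bar d+O(1)$. Because $1/(3\sqrt{2\pi})>1/8$, for large $d$ the product $\beta\lambda_1$ is whp below a constant less than one.

Counting walks, the expected size of the infected cluster is at most
\[
1+\frac{1+d}{n}\sum_{k\ge0}\beta^k{\bf 1}^TA^k{\bf 1}\le1+\frac{1+d}{1-\beta\lambda_1}.
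\]
Markov's inequality gives $P_n(U,\beta)=O(1/a_n)\to0$.

\section{Proof of Theorem~\ref{thm:prob}}\label{app:prob}

Put $\eps=\beta^{1/6}$, $q'=(1+\eps)q$, $\beta_1=(1-7\eps)\beta$ and $P_0=P_\thr(q',\beta_1)$. By the monotonicity of $P_\thr$, it suffices to show that whp $P_n^\star(q,\beta)\ge(1-9\eps)P_0$. We may assume that $P_0>0$, so that $q'<1$. We verify (\ref{eq:rate}) for
\[
\cB_n(U)=\{P_n(U,\beta)<(1-9\eps)P_0\}.
\]
Fix a sequence of admissible sets with a profile.

{\em Step 1: A range of growth.} Let $R=\lfloor1/\beta\rfloor+1$ and $b=1/R$, so that $\beta/(1+\beta)\le b<\beta$. Define the concave function
\[
h(y)=\sum_d\omega_d\big(1-(1-by)^{d-1}\big),\qquad0\le y\le1 .
\]
Let $x>0$ solve (\ref{eq:x}) for $(q',\beta_1)$, and put $y_0=\beta_1x/b\le(1-6\eps)x$. By (\ref{eq:adm}),
\[
h(y_0)\ge(1-2\eps)x\ge(1+4\eps)y_0 .
\]
Since $h\le1$, there is $y_2\in[y_0,1-\eps]$ with $h(y_2)=(1+2\eps)y_2$. By concavity, $h(y)\ge(1+2\eps)y$ on $[0,y_2]$, and $bD\ge h'(0)\ge1+4\eps$.

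The bound $h(y)\ge h'(0)y(1-bDy/2)$ at $y=y_2$ gives $bDy_2\ge2\eps$. We set $y_1=\eps^2/(bD)$, so that $y_1\le\eps y_2$.

{\em Step 2: Colors and exploration.} Split the edges of $G$ uniformly at random into $R$ color classes whose sizes are fixed and as equal as possible. Equivalently, first color the half-edges uniformly subject to the corresponding class sizes, and then pair each class uniformly and independently. Each class has $L+o(n)$ half-edges, where $L=b\mu n$.

Give each half-edge an independent uniform $[0,1]$ label for each color. We generate the pairing of one color as follows, considering only half-edges of that color and their labels for that color. A {\em unit} is a block or a single inert half-edge. As a parameter $y$ increases from $0$ to $1$, a unit {\em wakes} when the first of its labels is reached.

Whenever the awake units have unpaired half-edges, select one by a fixed rule and pair it with the next other unpaired half-edge whose label is reached. If they have none, the next unpaired half-edge reached wakes its unit and becomes the selected half-edge. At all times, the unpaired half-edges other than the selected one have independent uniform labels in $(y,1]$. The resulting pairing is therefore uniform.

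Let $A(y)$ count the half-edges in awake units, and let $\Pi(y)$ count the paired half-edges. When $2j$ half-edges are unpaired, pairs form at rate at most $2j/(1-y)$. Hence, given the coloring, $\Pi(y)/2$ is stochastically dominated by a binomial variable with $L/2+o(n)$ trials and success probability $p(y)=y+(1-y)y$.

If $A(y)>\Pi(y)$ throughout $[y_1,y_2]$, then all units that wake during $(y_1,y_2]$ belong to one component. To count the nodes that it reaches, let $Z$ be the number of nodes having a half-edge with label in $(y_1,y_2]$. Let $Z'$ be the number of blocks awake at $y_1$. At least $Z-Z'$ nodes then own a half-edge in this component.

{\em Step 3: Estimates for one color.} Let $\mathbb Q$ be the law under which half-edges receive independent uniform colors. In this step, $A$, $Z$ and $Z'$ are considered under $\mathbb Q$. We have $\E A(y)=L\psi(y)+o(n)$, where $\psi(y)=y+(1-y)h(y)$.

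Put $\xi(y)=\eps(1-y)$. On $[y_1,y_2]$, Step 1 gives $\psi\ge(1+\xi)p$, and so $p\le(1-\xi/2)\psi$. On the same interval,
\begin{equation}\label{eq:I}
\frac{\xi(y)^2L\psi(y)}{bD}\ge\frac{\eps^4\kappa n}{32}.
\end{equation}
For $y\le1/2$, this follows from $\xi\ge\eps/2$ and $\psi(y)\ge h(y_1)/2\ge\kappa D\eps^2/(8\mu)$. For $y\ge1/2$, it follows from $\xi\ge\eps^2$, $\psi\ge1/2$ and $\mu\ge\kappa D$.

Choose a finite grid in $[y_1,y_2]$ that includes both endpoints and does not depend on $n$. Take it so fine that $(1-\xi/4)\psi$ at each point exceeds $(1-\xi/3)\psi$ at the next. Say that the color {\em fails} if one of the following occurs:
\begin{enumerate}
\item[(i)] $A\le(1-\xi/4)L\psi$ at some grid point;
\item[(ii)] $\Pi\ge(1-\xi/3)L\psi$ at some grid point;
\item[(iii)] $Z\le(1-\eps)\E Z$;
\item[(iv)] $Z'\ge4\eps\,\E Z$.
\end{enumerate}
We claim that each has probability at most
\begin{equation}\label{eq:fail}
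\exp\big(-c_3\eps^4\kappa n+o(n)\big).
\end{equation}
For (ii), the claim is conditional on any coloring with the prescribed class sizes, and it follows from Step 2, Chernoff's bound, (\ref{eq:I}) and $bD\ge1$.

For (i), $A(y)$ is a sum of independent nonnegative contributions $A_j$ of the units. Given that one specified half-edge has the color, its unit is awake with probability at least $y$. Specifying a second half-edge raises this probability by at most $y$, so it at most doubles. Expanding the square gives
\[
\E A_j^2\le(1+2bD)\E A_j\le3bD\,\E A_j .
\]
A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_j\E A_j^2))$ \cite{Maurer}. Together with (\ref{eq:I}), this gives (\ref{eq:fail}).

Both $Z$ and $Z'$ are sums of independent indicators. A node $v$ contributes to $\E Z$ the amount
\[
1-(1-b(y_2-y_1))^{d_v}\ge\tfrac12\min\{1,\eps d_v/D\}.
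\]
In particular, $\E Z\ge\eps\kappa n/2-o(n)$. The same node contributes at most $\eps^2(d_v\wedge D)/D$ to $\E Z'$, so $\E Z'\le2\eps\,\E Z$. Chernoff's bounds now give (\ref{eq:fail}) for (iii) and (iv).

Suppose that the color does not fail. Since $A$ and $\Pi$ are nondecreasing, the choice of grid gives $A>\Pi$ on $[y_1,y_2]$. By concavity and $by_2\ge\beta_1x$, we have $\E Z\ge(1-\eps)P_0n-o(n)$. So at least
\[
(1-5\eps)\E Z\ge(1-6\eps)P_0n-o(n)
\]
nodes own a half-edge in one component. Inert units are leaves and blocks have bounded size. The blocks of this component therefore form a connected set of linearly many unprotected nodes, and each counted node belongs to this set or is joined to it by an edge of this color. If the edges of this color are open, each counted node starts a cascade.

{\em Step 4: Many colors cannot fail.} Under $\mathbb Q$, the indicators that a given half-edge has a given color are negatively associated \cite{JP}. Thus the expectation of a product of nonnegative functions of disjoint sets of these indicators is at most the product of the expectations, if the functions are all increasing or all decreasing.

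Given the coloring, different colors fail independently. The conditional probabilities of (i) and (iii) are decreasing functions of the color class, and that of (iv) is increasing. Hence, for each of the four types, the probability that $j$ specified colors all fail in that way is at most the $j$th power of (\ref{eq:fail}). Conditioning $\mathbb Q$ on the prescribed class sizes costs only a polynomial factor in $n$.

Let $E$ be the event that more than $\eps R$ colors fail. On $E$, at least $\eps R/4$ colors fail in the same way. Since $R$ does not depend on $n$,
\begin{equation}\label{eq:E}
\bP[E]\le\exp\big(-c_3\eps^5\kappa n/(4\beta)+o(n)\big).
\end{equation}

For each color, consider the fraction of nodes that start a cascade when exactly the edges of that color are open. Let $\chi$ be the average of these fractions. Off $E$, we have $\chi\ge(1-8\eps)P_0$ for large $n$.

Given $G$, a color class is a uniform set of edges of density $b+o(1)<\beta$. It can be coupled to lie within the open edges with probability $1-o(1)$. So $\E[\chi\,|\,G]\le P_n(U_n,\beta)+o(1)$. For $G\in\cB_n(U_n)$ and large $n$, Markov's inequality then gives $\bP[E\,|\,G]\ge\eps$. Thus $\bP[\cB_n(U_n)]\le\bP[E]/\eps$.

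Finally, $\eps^5/\beta=\beta^{-1/6}$, so (\ref{eq:E}) implies (\ref{eq:rate}) for small $\beta$. Lemma~\ref{lem:cover} completes the proof.

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Put $\eps=\eps_\beta$. We may assume that $5K\eps<1$. We claim that for each $q>0$, with $q'=\min\{1,(1+\eps)q\}$, whp every $U$ with $|V\setminus U|\le qn$ satisfies
\begin{equation}\label{eq:W}
W_n(U)\ge(1-K\eps)(1-2\eps)^{K+1}W(q')-2K\eps .
\end{equation}
This is trivial if $q'=1$. Otherwise, let $\cB_n(U)$ be the event that (\ref{eq:W}) fails, and fix admissible sets with a profile. Put
\[
\widehat W=\mu\beta\sigma^2\sum_{k=1}^K(\beta\rho)^{k-1}.
\]
By (\ref{eq:adm}), $\widehat W\ge(1-2\eps)^{K+1}W(q')$. The Cauchy--Schwarz inequality gives $\mu\sigma^2\le\rho+1$, so
\begin{equation}\label{eq:Wsmall}
\widehat W\le2\beta(\rho+1)\quad\text{if }\beta\rho\le1/2 .
\end{equation}
If $\rho<2$, the right side of (\ref{eq:W}) is therefore negative, and $\cB_n$ is empty. Assume that $\rho\ge2$.

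Give the weight $\beta^k$ to each directed path of length $k\le K$ that uses only edges between blocks. By the LLN, the total weight is $\widehat Wn+o(n)$ whp. Let $\alpha_e$ be the weight of the paths through $e$. On the branching tree,
\[
\alpha_e=2\beta\sum_{i+j<K}Z_iZ_j' .
\]
Here $Z_0$ indicates that one end of $e$ lies in a block, $Z_i$ is $\beta^i$ times the number of $i$-step continuations from that end, and $(Z'_j)$ is an independent copy.

Let $m_i=\E Z_i^2/(\E Z_i)^2$. Then $m_0=1/\sigma\le D/\rho$, and conditioning on the first block gives $m_i\le(m_{i-1}+D)/\rho$. Hence $m_i\le2D/\rho$ for all $i$. Minkowski's inequality yields $\E\alpha_e^2\le(2D/\rho)^2(\E\alpha_e)^2$. Moreover, $(\mu/2)\E\alpha_e\le K\widehat W$ and $D^2\le2\mu\rho/\kappa$. By the LLN, whp
\[
\sum_e\alpha_e^2\le v:=17K^2\widehat W^2n/(\kappa\rho).
\]

Let $\cA$ be the event that this bound holds and the total weight is at least $(\widehat W-K\eps)n$. For $G\in\cA$ and $G'\in\cB_n(U_n)$, the paths of $G$ that survive in $G'$ have weight at most $((1-K\eps)\widehat W-2K\eps)n$. Hence
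\[
\sum_{e\in G\setminus G'}\alpha_e\ge t:=K\eps(\widehat W+1)n .
\]
The exponent in Lemma~\ref{lem:tal} is $\eps^2\kappa\rho(1+1/\widehat W)^2n/544$. We have $\rho(1+1/\widehat W)^2\ge1/(3\beta)$. This is immediate if $\beta\rho\ge1/2$, and otherwise (\ref{eq:Wsmall}) gives $\widehat W\le3\beta\rho$. So (\ref{eq:rate}) holds for large $C$, and Lemma~\ref{lem:cover} proves the claim.

Apply the claim to the finitely many budgets $q=j\eps/c$, $1\le j\le\lceil c/\eps\rceil$. For any $U$, choose one with $q-\eps/c\le|V\setminus U|/n\le q$. Then
\[
(c-1)|V\setminus U|/n\ge(1-\eps)(c-1)q'-\eps .
\]
Together with (\ref{eq:W}), this gives
\begin{align*}
SC_n(U)&\ge(1-5K\eps)\big(1+(c-1)q'+W(q')\big)\\
&\ge(1-5K\eps)\,SC_\thr .
\end{align*}

\end{document}
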